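\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand\myparagraph[1]{\medskip\noindent\textbf{#1} ---}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\err}{\operatorname{err}}

\title{A Short Proof of the Sample Complexity\\ of Multi-Mode Reasoning Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kervadec et al.\ support program supervision in Visual Question Answering (VQA) with a bound on the number of samples a wide two-layer network needs to learn a linearly gated mixture of polynomials. Their proof combines a matrix computation with a long analysis of gradient descent due to Arora et al.
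We give a short argument which replaces both. One Cauchy--Schwarz inequality, applied to the sum of the training residuals, bounds the distance travelled by the weights, and the textbook bound for linear predictors finishes the proof. No matrix is inverted, and the data may be degenerate.
The printed statement needs three corrections: its complexity term must be squared if the implied constant is absolute, even exponents require biases, and $\delta$ must be a confidence level over the training run. We show that each correction is necessary, and prove the corrected theorem for all exponents.
\end{abstract}

\section{Introduction}

\noindent
In VQA, different questions call for different computations on the same image. Kervadec et al.~\cite{kervadec} model this with a \emph{multi-mode reasoning function}, in which each mode is a polynomial of the input and is weighted by a linear gate. Their main theoretical result, Theorem~4.2 of~\cite{kervadec}, bounds the sample complexity of learning such a function with an overparametrized two-layer MLP trained by gradient descent.

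The known proof has two parts. The first bounds $y^TH^{-1}y$, where $y$ is the vector of labels and $H$ is the Gram matrix of the neural tangent kernel. It uses Khatri--Rao products, pseudo-inverses and projection matrices. The second and much longer part is imported from Arora et al.~\cite{arora}. It compares the whole training trajectory with powers of $I-\eta H$, sums these powers to obtain $H^{-1}$, and bounds the Rademacher complexity of ReLU networks near their initialization.

In this paper, we observe that the quantity $y^TH^{-1}y$, where the two parts meet, is not needed. If $B$ is the complexity of the target, then $|c^Ty|\le B\sqrt{c^THc}$ for every vector $c$. Gradient descent itself supplies a useful $c$, namely the accumulated residual. For this choice, $c^Ty$ and $c^THc$ both equal the squared displacement of the weights, up to vanishing errors. The displacement is therefore at most $B+o(1)$.

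Our contributions are:
\textbf{(i)} a complete proof of the theorem, training included, whose only imported learning-theoretic result is the standard bound for linear predictors;
\textbf{(ii)} a single treatment of all exponents and all distributions on the sphere, with no assumption that $H$ is invertible;
\textbf{(iii)} counterexamples showing that our three departures from the printed statement are forced.

\section{Related Work}

\myparagraph{Learning polynomials with wide networks}
Arora et al.~\cite{arora} show that sums of powers $(\beta^Tx)^p$, with $p=1$ or $p$ even, are learnable. We reuse their idea of expanding the kernel in tensor powers. Xu et al.~\cite{xu} pass to vectorial outputs with a union bound, as we do, and \cite{kervadec} adds the linear gate. The closest other result is due to Agarwala et al.~\cite{agarwala}, who treat odd degrees and products of analytic functions, and whose bounds have the squared complexity term. All three extensions rest on the training and generalization theorem of~\cite{arora}. Our inequality for $c^Ty$ is the dual form of their bounds on $y^TH^{-1}y$, and is the classical test for membership in a reproducing kernel Hilbert space~\cite{aronszajn}.

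\myparagraph{Gradient descent near initialization}
The induction which keeps the weights in a ball while the residual contracts comes from Du et al.~\cite{du}. We run it with an averaged Jacobian, as Oymak and Soltanolkotabi do~\cite{oymak}. Counting the neurons whose activation can change is also standard, and our version follows Telgarsky's notes~\cite{telgarsky}. Singular Gram matrices are allowed in~\cite{oymak2}, for smooth activations and a prescribed stopping time. What we add is the direct passage from the dual inequality to the displacement of the network, together with the remark that the residual always lies in the range of $H$.

\myparagraph{The role of biases}
Basri et al.~\cite{basri} show that two-layer ReLU networks without biases cannot represent odd frequencies above one, and that biases initialized at zero remove this obstruction. We use their initialization.

\section{Network and training}
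\label{sec:setting}

\noindent
The theorem of~\cite{kervadec} inherits its setting from~\cite{arora,xu}, which we now spell out. Inputs are drawn from a distribution $\D$ on the unit sphere of $\R^d$, and each output component is learned by its own scalar network. Norms are Euclidean for vectors and spectral for matrices.

\myparagraph{Architecture}
Let $\bar x=(x,\theta)$, where $\theta=1$ for a network with biases and $\theta=0$ for one without. For $W=(w_1,\dots,w_N)\in\R^{N(d+1)}$, the network and its gradient in $W$ are
\[
f_W(x)=\frac1{\sqrt N}\sum_{k=1}^N a_k\max(0,w_k^T\bar x),
\qquad
\phi_W(x)=\frac1{\sqrt N}\Big(a_k\,\mathbb{I}\{w_k^T\bar x\ge0\}\,\bar x\Big)_{k=1}^N .
\]
Note that $\|\phi_W(x)\|\le\sqrt2$. The $a_k$ are uniform random signs and stay fixed. The initial point $W_0$ has blocks $(\kappa z_k,0)$, with $z_k\sim\mathcal N(0,I_d)$ and $\kappa>0$. All draws are independent.

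\myparagraph{Gradient descent}
Let $X=(x_1,\dots,x_n)$ be i.i.d.\ inputs, and let $y\in\R^n$ hold the values of the target component on them. Write $f_W(X)$ for the vector of predictions and $J_W$ for the matrix with rows $\phi_W(x_s)^T$, so that $\|J_W\|\le\sqrt{2n}$. We run $T$ steps of gradient descent on $\frac12\|y-f_W(X)\|^2$, with any step size $0<\eta\le1/n$:
\begin{equation}
W_{t+1}=W_t+\eta J_{W_t}^Te_t,\qquad e_t=y-f_{W_t}(X).
\label{eq:gd}
\end{equation}
As in~\cite{arora}, the initialization is small, the network is wide and training is long. We measure all three by
\[
Q=\min(1/\kappa,\ \kappa^2N,\ \eta T).
\]
In particular, a lower bound on $Q$ places no upper limit on $T$ at a given width.

\begin{defn}[Sample complexity]
\label{def:sc}
For $f,g:\R^d\to\R^m$, let
\[
\err(f)=\sum_{i=1}^m\E_{x\sim\D}\min\big(1,|f(x)^{(i)}-g(x)^{(i)}|\big).
\]
We say that $n$ samples \emph{suffice} if, for all sufficiently large $Q$, the trained predictor has $\err(f)\le\epsilon$ with probability at least $1-\delta$ over the sample and the initialization. The least such $n$ is $\mathcal C_{\mathcal A}(g,\epsilon,\delta)$.
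\end{defn}

\noindent
The guarantee of~\cite{arora} concerns $1$-Lipschitz losses with values in $[0,1]$ which vanish on correct predictions. The truncated absolute error dominates all of them.

\section{Sample complexity of multi-mode reasoning}
\label{sec:main}

\noindent
The reasoning functions of~\cite{kervadec} are the maps $g:\R^d\to\R^m$ with components
\begin{equation}
g(x)^{(i)}=\sum_r\sum_j(\gamma_r^Tx)\,\alpha^{(i)}_{r,j}\big(\beta^{(i)T}_{r,j}x\big)^{p^{(i)}_{r,j}},
\label{eq:g}
\end{equation}
where $\gamma_r,\beta^{(i)}_{r,j}\in\R^d$, $\alpha^{(i)}_{r,j}\in\R$, and the exponents are positive integers. Their complexity is
\[
B=\max_i\sum_r\sum_j\pi\,p^{(i)}_{r,j}\,|\alpha^{(i)}_{r,j}|\,\|\gamma_r\|\,\|\beta^{(i)}_{r,j}\|^{p^{(i)}_{r,j}},
\]
and the sample complexity printed in Theorem~4.2 of~\cite{kervadec} is
\begin{equation}
O\left(\frac{B+\log(m/\delta)}{(\epsilon/m)^2}\right).
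\label{eq:printed}
\end{equation}
That statement allows exponents which are $1$ or even, while its proof treats odd exponents and a network without biases. The following assumption covers both families of targets.

\begin{assumption}
\label{as:bias}
The network has biases, or all exponents in \eqref{eq:g} are odd.
\end{assumption}

\begin{thm}[Sample complexity of gated mixtures of polynomials]
\label{thm:main}
Let $g$ be as in \eqref{eq:g}, let $\D$ be any distribution on the unit sphere, and let $\epsilon>0$ and $0<\delta\le\frac12$. Under Assumption~\ref{as:bias}, any number
\[
n\ \ge\ 11\,\frac{(B+1)^2+\ln(4m/\delta)}{(\epsilon/m)^2}
\]
of samples suffices. Hence, with an absolute implied constant,
\[
\mathcal C_{\mathcal A}(g,\epsilon,\delta)=O\left(\frac{B^2+\log(m/\delta)}{(\epsilon/m)^2}\right).
\]
\end{thm}

\noindent
Appendix~\ref{sec:proof} contains the proof. Its mechanism is easiest to see for a linear model started at zero, with feature matrix $J$ and Gram matrix $H=JJ^T$. Summing the updates shows that the displacement is $V=J^Tc$, where $c=\eta\sum_te_t$. Once the data are fitted, $JV=y$. Therefore
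\begin{equation}
\|V\|^2=c^TJV=c^Ty\le B\sqrt{c^THc}=B\|V\|.
\label{eq:idea}
\end{equation}
The inequality is the only place where the form of $g$ enters. For the network, we check that the equalities hold up to $o(1)$.

The next result explains the differences between Theorem~\ref{thm:main} and the printed statement. It plays no part in the proof of the theorem, and is proved in Appendix~\ref{sec:necessity}.

\begin{prop}[The corrections are necessary]
\label{prop:nec}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \emph{The square.} Let $\epsilon\le m/8$, $\delta<1/7$ and $K\in\mathbb N_+$. There are a distribution and a family of targets \eqref{eq:g}, with exponent $1$ and $B=16\pi\epsilon\sqrt K/m$, on which every learner needs more than $K/2=B^2m^2/(512\pi^2\epsilon^2)$ samples.
\item \emph{The biases.} For $g(x)=x^{(1)}(x^{(2)})^2$ and $\D$ uniform on the circle, the error of networks without biases is bounded away from zero, whatever their width and weights.
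\item \emph{The meaning of $\delta$.} If success means $\Prob_{x\sim\D}[\|f(x)-g(x)\|\le\epsilon]\ge1-\delta$, as in Definition~A.1 of~\cite{kervadec}, then every learner needs $\Omega(1/\delta)$ samples in the worst case, already for $m=1$, $\epsilon=\frac12$ and $B=2\sqrt2\pi$.
\end{enumerate}
\end{prop}

\myparagraph{Discussion and scope of the result}
If the constant in \eqref{eq:printed} may depend on $B$, Theorem~\ref{thm:main} gives \eqref{eq:printed} as printed. If the constant is absolute, the theorem gives \eqref{eq:printed} whenever $B^2=O(B+\log(m/\delta))$, and part~(a) shows that no learner achieves \eqref{eq:printed} outside this range. Neither the square nor our reading of $\delta$ is a loss relative to the original argument. The theorem of~\cite{arora} which it invokes bounds the expected loss by a multiple of $\sqrt{y^TH^{-1}y/n}$, plus a confidence term, with probability $1-\delta$ over the training run. A guarantee of the kind in part~(c) follows from Theorem~\ref{thm:main} by Markov's inequality, on replacing $\epsilon\le1$ with $\epsilon\delta$.

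Like the theorem of~\cite{kervadec}, ours does not quantify the overparametrization. The threshold on $Q$ may depend on $\D$, $g$, $n$, $\epsilon$ and $\delta$. Polynomial width bounds for non-degenerate data are given in~\cite{arora}.

\section{Conclusion}

\noindent
The sample complexity of multi-mode reasoning functions follows from one inequality on the labels, tested against the accumulated residual of gradient descent. This removes the inverse Gram matrix from both halves of the earlier proof. The projection calculus, the explicit description of the trajectory and the non-degeneracy assumption are no longer needed, and generalization reduces to the linear case.

\clearpage
\appendix
\noindent{\huge\textbf{Supplementary Material}}

\section{Proofs of Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\noindent
We use the standard generalization bound for linear predictors.

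\begin{fact}[{\cite[Theorem~26.12]{ssbd}}]
\label{fact:linear}
Fix a feature map with $\|\phi(x)\|\le\rho$, a radius $\Lambda$, and a loss $\ell(u,y)\in[0,1]$ which is $1$-Lipschitz in $u$. With probability at least $1-\delta$ over $n$ i.i.d.\ examples, every $V$ with $\|V\|\le\Lambda$ satisfies
\[
\E\,\ell(V^T\phi(x),y)\le\frac1n\sum_{s=1}^n\ell(V^T\phi(x_s),y_s)+\frac{2\rho\Lambda+\sqrt{2\ln(2/\delta)}}{\sqrt n}.
\]
\end{fact}

\paragraph{The case of scalar outputs}
Let $m=1$. For a fixed sample, put $J=J_{W_0}$ and $H=\E[JJ^T]$, where the expectation is over the initialization. We write $o(1)$ for a quantity whose norm tends to zero in probability as $Q\to\infty$, with $n$ fixed.

\begin{lem}[Labels]
\label{lem:labels}
For every $c\in\R^n$, we have $|c^Ty|\le B\sqrt{c^THc}$. Moreover, $y-f_W(X)$ lies in the range of $H$ for every $W$.
\end{lem}

\begin{proof}
A neuron is initially active on two unit vectors with inner product $u$ with probability $(\pi-\arccos u)/2\pi$. Hence $H_{ss'}$ is the value at $u=x_s^Tx_{s'}$ of
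\[
(u+\theta)\Big(\frac14+\frac{\arcsin u}{2\pi}\Big)=\sum_{q\ge0}b_qu^q,
\]
a series with nonnegative coefficients which converges on $[-1,1]$. Setting $M_q=\sum_sc_sx_s^{\otimes q}$, we get
\begin{equation}
c^THc=\sum_{q\ge0}b_q\|M_q\|^2.
\label{eq:sos}
\end{equation}
The coefficient of $u^q$ in $\arcsin u$ is $1$ for $q=1$, and is $\frac1q\cdot\frac{1\cdot3\cdots(q-2)}{2\cdot4\cdots(q-1)}\ge\frac1{q(q-1)}$ for odd $q\ge3$. Let $p$ be an exponent of $g$, and take for $q$ the odd one of $p$ and $p+1$. Assumption~\ref{as:bias} then gives $b_{p+1}\ge1/(3\pi p^2)\ge(\pi p)^{-2}$. By Cauchy--Schwarz and \eqref{eq:sos},
\[
\Big|\sum_sc_s(\gamma^Tx_s)(\beta^Tx_s)^p\Big|
=\big|\langle\gamma\otimes\beta^{\otimes p},M_{p+1}\rangle\big|
\le\pi p\,\|\gamma\|\,\|\beta\|^p\sqrt{c^THc}.
\]
Summing over the terms of $g$ proves the first claim.

For the second, let $Hc=0$. Then $c^Ty=0$, and \eqref{eq:sos} gives $\sum_sc_s(v^Tx_s)^q=0$ for all $v$ whenever $b_q>0$. On the finite sample, a neuron with input weights $v$ agrees with a polynomial in $v^Tx$, by interpolation. If $\theta=1$, every $b_q$ is positive. If $\theta=0$, the identity $\max(0,u)=(u+|u|)/2$ lets us interpolate with the degrees $1,2,4,6,\dots$ only, and these have $b_q>0$. In both cases $c^Tf_W(X)=0$. Thus $y-f_W(X)$ is orthogonal to the kernel of the symmetric matrix $H$.
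\end{proof}

\noindent
When $H$ is invertible, the choice $c=H^{-1}y$ gives $y^TH^{-1}y\le B^2$. The first claim alone therefore replaces the computation in~\cite{kervadec}. The rest of the scalar case replaces the theorem which \cite{kervadec} imports from~\cite{arora}.

\begin{lem}[Few activations change]
\label{lem:flips}
For a unit vector $x$ and $R>0$, let $\Delta_R(x)$ be the supremum of $\|\phi_W(x)-\phi_{W_0}(x)\|$ over $\|W-W_0\|\le R$. Then
\[
\E f_{W_0}(x)^2\le\kappa^2,\qquad
\E\,\Delta_R(x)^2\le6\Big(\frac{R^2}{\kappa^2N}\Big)^{1/3}.
\]
\end{lem}

\begin{proof}
The first bound holds because the signs $a_k$ are independent and centered. For the second, at most $R^2/\tau^2$ neurons move by more than $\tau$. Any other neuron can change its activation only if $\kappa|z_k^Tx|\le\sqrt2\tau$. This event does not depend on $W$, and has probability at most $2\tau/\kappa$. Each change adds at most $2/N$ to the squared distance, so $\E\,\Delta_R(x)^2\le2R^2/(N\tau^2)+4\tau/\kappa$. Take $\tau^3=\kappa R^2/N$.
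\end{proof}

\noindent
We will combine this lemma with the fundamental theorem of calculus, which holds neuron by neuron:
\begin{equation}
f_{W+U}(x)-f_W(x)=\int_0^1U^T\phi_{W+uU}(x)\,du.
\label{eq:ftc}
\end{equation}

\begin{lem}[Training]
\label{lem:train}
For every fixed sample, the displacement $V=W_T-W_0$ satisfies $JV=y+o(1)$ and $\|V\|\le B+o(1)$.
\end{lem}

\begin{proof}
Let $\lambda$ be the smallest positive eigenvalue of $H$, and note that $\|H\|\le\operatorname{tr}H\le n\le1/\eta$. Put $L=2(\|y\|+1)/\lambda$ and $R=\sqrt{2n}\,L$, which depend only on the sample. By Lemma~\ref{lem:flips}, we have $f_{W_0}(X)=o(1)$, and $J_W=J+o(1)$ uniformly on the ball $\|W-W_0\|\le R$. By the law of large numbers, $JJ^T=H+o(1)$. So, with probability tending to one,
\[
\|e_0\|\le\|y\|+1
\quad\text{and}\quad
\|J_WJ_{W'}^T-H\|\le\lambda/2\ \text{ for all $W,W'$ in the ball.}
\]
We work on this event, and show by induction that
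\begin{equation}
\|e_t\|\le(1-\eta\lambda/2)^t\|e_0\|\qquad\text{for all }t.
\label{eq:decay}
\end{equation}
If this holds up to time $t$, then $\eta\sum_{t'\le t}\|e_{t'}\|\le L$, so $W_t$ and $W_{t+1}$ lie in the ball by \eqref{eq:gd}. By \eqref{eq:ftc}, $e_{t+1}=(I-\eta G)e_t$, where $G$ is the average of $J_WJ_{W_t}^T$ over $W$ in the segment $[W_t,W_{t+1}]$. In particular, $\|G-H\|\le\lambda/2$. By Lemma~\ref{lem:labels}, $e_t$ lies in the range of $H$, so $\|(I-\eta H)e_t\|\le(1-\eta\lambda)\|e_t\|$. These two bounds give \eqref{eq:decay} at time $t+1$.

It follows that all iterates stay in the ball, that $\eta\sum_t\|e_t\|\le L$, and that $e_T=o(1)$. Let $c=\eta\sum_{t<T}e_t$. Summing \eqref{eq:gd}, and applying \eqref{eq:ftc} on $[W_0,W_T]$, we get
\[
V=J^Tc+o(1),\qquad JV=f_{W_T}(X)-f_{W_0}(X)+o(1)=y+o(1).
\]
The norms of $c$, $V$ and $J$ are bounded independently of $Q$. The first relation therefore gives $c^THc=\|V\|^2+o(1)$, and Lemma~\ref{lem:labels} yields the approximate form of \eqref{eq:idea}:
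\[
\|V\|^2=c^TJV+o(1)=c^Ty+o(1)\le B\sqrt{c^THc}+o(1)=B\|V\|+o(1).
\]
Hence $\|V\|\le B+o(1)$.
\end{proof}

\noindent
Now let the sample be random. By dominated convergence, applied to the failure probabilities given the sample, Lemma~\ref{lem:train} also holds in probability over the sample and the initialization together. With probability tending to one, $\|V\|\le B+1$, and the linear predictor $h(x)=V^T\phi_{W_0}(x)$ has training error $o(1)$. It is also close to the network on test inputs, since \eqref{eq:ftc} gives
\[
\E_{x\sim\D}|f_{W_T}(x)-h(x)|\le\E_{x\sim\D}\big[\,|f_{W_0}(x)|+(B+1)\Delta_{B+1}(x)\big]=o(1),
\]
where the last step uses Lemma~\ref{lem:flips} and Markov's inequality.

The map $\phi_{W_0}$ is independent of the sample. Conditionally on the initialization, apply Fact~\ref{fact:linear} with $\rho=\sqrt2$, $\Lambda=B+1$, the loss $\min(1,|u-y|)$, and $\delta/2$ in place of $\delta$. With probability at least $1-\delta/2-o(1)$,
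\[
\err(f_{W_T})\le\frac{2\sqrt2\,(B+1)+\sqrt{2\ln(4/\delta)}}{\sqrt n}+o(1)
\le\sqrt{\frac{10\big((B+1)^2+\ln(4/\delta)\big)}{n}}+o(1).
\]
For $n$ as in the theorem, the square root is at most $\sqrt{10/11}\,\epsilon$. So, for all large $Q$, the error is at most $\epsilon$ with probability at least $1-\delta$.

\paragraph{The case of vectorial outputs}
Each component of $g$ has complexity at most $B$. Apply the scalar case to each of them, on the same inputs, with parameters $(\epsilon/m,\delta/m)$. By a union bound, the $m$ errors sum to at most $\epsilon$ with probability at least $1-\delta$. Theorem~\ref{thm:main} follows. \qed

\subsection{Proof of Proposition~\ref{prop:nec}}
\label{sec:necessity}

\paragraph{(a) The square}
Let $u_0,\dots,u_K$ be orthonormal, and let $\D$ be uniform on the points $\xi_k=(u_0+u_k)/\sqrt2$, $1\le k\le K$. Put $A=8\epsilon/m\le1$. For independent uniform signs $\sigma_k$, let every component of $g$ be
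\[
2A\,(u_0^Tx)\Big(\sum_{k=1}^K\sigma_ku_k\Big)^Tx .
\]
Its value at $\xi_k$ is $A\sigma_k$, and $B=2\pi A\sqrt K$, as required.

Suppose $n\le K/2$, and let $Z$ be the fraction of pairs $(i,k)$ with $|f(\xi_k)^{(i)}-A\sigma_k|\ge A$. At least half of the points are unseen, and their signs are independent of the learner's output. Hence $\E Z\ge1/4$. Since $Z\le1$, it follows that $\Prob[Z>1/8]\ge1/7$, and the same holds for some fixed choice of the signs. On this event, $\err(f)\ge mAZ>\epsilon$.

\paragraph{(b) The biases}
This is the obstruction found in~\cite{basri}. Without biases, $(f_W(x)-f_W(-x))/2$ is linear in $x$, because $\max(0,u)-\max(0,-u)=u$. The target is odd and $\D$ is symmetric. If a sequence of networks had error tending to zero, these linear functions would converge to $g$ in measure, and hence almost everywhere along a subsequence. Then $g$ would agree with a linear function almost everywhere on the circle, and so everywhere by continuity. This is impossible, since $g$ vanishes at both coordinate vectors without being zero.

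\paragraph{(c) The meaning of $\delta$}
Let $\delta<1/5$. Use the targets of part~(a) with $m=1$, $K=2$ and $A=1$, but give $\xi_2$ mass $5\delta$ and $\xi_1$ the remaining mass. If $n\le1/(10\delta)$, then $\xi_2$ is unseen with probability at least $1/2$. For some choice of the signs, the learner therefore errs by at least $1$ at $\xi_2$ with probability at least $1/4$. On this event, the inaccurate test inputs have mass at least $5\delta$, so the criterion fails. It also fails on average over training runs, because $5\delta/4>\delta$. \qed

\end{document}
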